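# THE NUMBER OF MODES IN A PROFILE CONFIDENCE SET OF NORMAL MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

The method of spacings fits a normal mean mixture by maximizing a log spacings statistic over all mixing distributions. The bandwidth is chosen so that the standardized maximum equals a normal quantile $z$. We determine how many modes the fitted density has when the data come from a normal mean mixture with compactly supported mixing distribution. The number of modes, divided by $\sqrt n$, converges in distribution to $\sqrt{(\pi^2-6)/10}\,(z-Z)_+$, where $Z$ is standard normal, whatever the true mixture may be. When the limit is positive, the rescaled modes follow the semicircle law. The proof gives exact first-order asymptotics for the profile function, the Hellinger loss and the modes at bandwidths $n^{-\beta}$, $0<\beta<1$. These hold for maximum likelihood as well.

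## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a density

$$f_0=Q_0*\phi_{h_0},\tag{1.1}$$

where $\phi_h$ is the $N(0,h^2)$ density, $h_0>0$ and $Q_0$ has compact support. Let $\mathscr F_h$ consist of the densities $Q*\phi_h$, with $Q$ an arbitrary probability measure. These classes grow as $h$ decreases, so $h$ cannot be chosen by maximizing the fit.

Roeder (1990, 1992) chose $h$ by a goodness-of-fit test. Let $I_k=[X_{(k)},X_{(k+1)}]$, write $F$ for the measure with density $f$, and put

$$\mathrm{LPS}(f)=\frac1\sigma\sum_{k=1}^{n-1}\{\log F(I_k)+\log(n+1)+\gamma\},\qquad \sigma^2=\frac{\pi^2}6-1,$$

where $\gamma$ is Euler's constant. The variable $Z_n=n^{-1/2}\mathrm{LPS}(f_0)$ is distribution free and asymptotically standard normal [Darling (1953)]. Let $\hat f_h$ maximize LPS over $\mathscr F_h$, and let $\hat h(z)$ solve

$$\mathrm{LPS}(\hat f_h)=z\sqrt n.\tag{1.2}$$

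The *profile confidence set* consists of the $\hat f_h$ with $\hat h(z_{\alpha/2})\le h\le\hat h(-z_{\alpha/2})$. Roeder plotted this set for a sample of galaxy velocities and read from it a range of three to seven clusters. What does such a range measure as $n$ grows?

We show that the number of modes at the rough end of the set measures $Z_n$ and, to first order, nothing else. Donoho (1988) proved that nonparametric upper confidence bounds for the number of modes are necessarily trivial, so some failure is to be expected. Here the failure has an exact form, even though the mixture model is correct.

Mode counts are well understood for kernel estimates, which are linear in the data [Mammen (1995); Geshkovski, Rigollet and Sun (2024)]. Bandwidth rules analogous to (1.2) have also been studied for them [Mildenberger (2013)]. For fitted mixtures, the published results known to us are order bounds. The closest is the following.

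> (PW) If $Q$ is supported by an interval of length $R$, then $Q*\phi_h$ has at most $C(1+R^2/h^2)$ critical points [Dytso, Yagli, Poor and Shamai (2020); Polyanskiy and Wu (2020), Section 5.4].

At the small bandwidths that (1.2) selects, this bound is of order $n/\log n$. Han, Shen and Wu (2026) improve the bound on the number of fitted components when the bandwidth is fixed and the means are confined to a fixed cube. They remark that Rice's formula seems difficult to apply to their problem, because the relevant weights depend on the solution. Ghosal and van der Vaart (2001), Zhang (2009) and Wang and Li (2026) give Hellinger rates, without constants, for bandwidths bounded away from zero.

Our approach is to show that the fitted mixture is asymptotically linear. It behaves like the Fourier integral estimate of Davis (1977), with a cutoff frequency that varies with location. Section 2 states the results, Section 3 establishes the linear approximation, and Section 4 counts the modes. Two bounds for exceptional regions are proved in the Appendix.

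## 2. Major results

We treat two criteria together:

$$\Lambda(f)=\sum_{k=1}^{n-1}\log\frac{F(I_k)}{F_0(I_k)}\qquad\text{or}\qquad\Lambda(f)=\sum_{i=1}^n\log\frac{f(X_i)}{f_0(X_i)}.$$

Let $\hat f_h$ be any maximizer over $\mathscr F_h$. Maximizers exist, and their mixing distributions are supported by $[X_{(1)},X_{(n)}]$, since moving outside mass to the nearer endpoint increases every term. Put $\Lambda_n(h)=\Lambda(\hat f_h)$, and let $M_n(h)$ be the number of local maxima of $\hat f_h$. Define

$$H^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2,\qquad \kappa(h)=\frac{h_0\log(nh)}{2\sqrt2\,h}.$$

**THEOREM 2.1.** *Assume (1.1). Let $h_n=n^{-\beta+o(1)}$ with $0<\beta<1$, and let $A>1$. For either criterion, the following limits hold in probability, uniformly over $h\in[h_n,Ah_n]$ and over maximizers.*

(i) $\Lambda_n(h)/\kappa(h)\to1$.

(ii) $2nH^2(\hat f_h,f_0)/\kappa(h)\to1$.

(iii) *Put $c_\beta^2=(1-3\beta)_+/(1-\beta)$. For every bounded continuous $\psi$,*

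$$\frac1{\kappa(h)}\sum_{x\text{ a mode of }\hat f_h}\psi\Big(\frac{x}{h_0\sqrt{2\log(nh)}}\Big)\to\sqrt{\frac35}\int_{c_\beta<|y|<1}\psi(y)\,\frac2\pi\sqrt{1-y^2}\,dy.$$

*In particular, $M_n(h)/\kappa(h)\to\sqrt{3/5}$ if $\beta\ge1/3$.*

Thus the modes fill two symmetric bands when $\beta<1/3$, and the bands meet at $\beta=1/3$. From then on, the number of modes is asymptotically a universal multiple of the gain in the criterion. Equation (1.2) fixes that gain, which leads to the main result.

**THEOREM 2.2.** *Assume (1.1), use the spacings criterion, fix $z\in\mathbb R$ and put $W_n=\sigma(z-Z_n)$. With probability tending to 1, (1.2) has a solution. Any solution $\hat h$ satisfies*

$$\frac{M_n(\hat h)}{\sqrt n}=\sqrt{\tfrac35}\,(W_n)_++o_P(1)\ \xrightarrow{d}\ \sqrt{\frac{\pi^2-6}{10}}\,(z-Z)_+,\qquad Z\sim N(0,1).$$

*On the event $\{Z_n<z\}$,*

$$\hat h=(1+o_P(1))\frac{h_0\log n}{4\sqrt2\,W_n\sqrt n},\qquad H^2(\hat f_{\hat h},f_0)=(1+o_P(1))\frac{W_n}{2\sqrt n},$$

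*and the empirical distribution of the modes, after they are divided by $h_0\sqrt{\log n}$, converges in probability to the semicircle law on $[-1,1]$. On the event $\{Z_n>z\}$, we have $\hat h>h_0$ and $M_n(\hat h)=O_P(\log n)$.*

The profile confidence set therefore takes one of three forms.

- With limiting probability $1-\alpha$, one end has about $0.622\,(z_{\alpha/2}-Z_n)\sqrt n$ modes and the other has $O_P(\log n)$.
- With limiting probability $\alpha/2$, every member has $O_P(\log n)$ modes.
- With limiting probability $\alpha/2$, every member has a number of modes of order $\sqrt n$, even if $f_0$ is a single normal density.

The constants have a simple heuristic explanation. Near $x$, the relative sampling error at resolution $h$ is about $m^{-1/2}$, where $m=nhf_0(x)$. The kernel damps frequency $\xi$ by $e^{-h^2\xi^2/2}$. A positive mixing measure can therefore follow the noise up to frequency $\omega(x)=h^{-1}\sqrt{\log m}$. This gives $\int\omega/\pi\sim2\kappa$ degrees of freedom, each adding $1/2$ to $\Lambda$. Noise with a flat spectrum on $[-\omega,\omega]$ has $\sqrt{3/5}\,\omega/2\pi$ maxima per unit length. Finally, the graph of $\omega$ is asymptotically half an ellipse.

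## 3. Behavior of the profile function

Rescale so that $h_0=1$. In this section $h=n^{-\beta+o(1)}$ is deterministic, $\kappa=\kappa(h)$ and $L=\log(nh)\asymp\log n$. We use linear functional notation, with $P=F_0$ and $P_n$ the empirical measure. Constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Inequalities involving the data hold on an event, not depending on $f$, whose probability tends to 1.

Put

$$m(x)=nhf_0(x),\qquad B=\{m\ge L^{7/5}\},\qquad \ell=hL^2,\qquad\eta=\exp(-L^{1/3}).$$

Since $f_0'(x)/f_0(x)=-x+O(1)$, the set $B$ is an interval with endpoints $\pm(1+o(1))\sqrt{2L}$, and

$$nP(B^c)=O(L^{9/10}/h)=o(\kappa).\tag{3.1}$$

On discs of radius $O(\ell)$ centered in $B$, $f_0$ is constant up to a factor $1+O(hL^3)$. Also $f_0=g*\phi_h$, where $g=Q_0*\phi_{\sqrt{1-h^2}}$, and $g/f_0\to1$ uniformly on these neighborhoods.

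Cut $B$ into blocks with lengths in $[\ell,2\ell]$. On each block define the constants

$$w_\pm=h^{-1}\big(\sqrt{\log m}\pm L^{1/5}\big)_+,$$

with $m$ evaluated at the midpoint, and write $w=w_+$. Then

$$\int_Bw_\pm=(2\pi+o(1))\kappa,\qquad \frac{w}{nf_0}\le CL^{-6/5}\ \text{ on }B.\tag{3.2}$$

All observations lie in $[-C\sqrt L,C\sqrt L]$. By Bernstein's inequality and a union bound, for all intervals $I\subset B$,

$$|n(P_n-P)I|\le C\big(\sqrt{LnPI}+L\big).\tag{3.3}$$

Integration by parts then shows that every function $a$ supported by $B\cap[t-C\ell,t+C\ell]$ satisfies

$$|n(P_n-P)a|\le L^Cm(t)^{1/2}\,\mathrm{TV}(a),\tag{3.4}$$

where TV is total variation.

Let $\rho(s)=|s|-\log(1+|s|)$. This function is even, convex, comparable to $\min(s^2,|s|)$, and asymptotic to $s^2/2$ at 0. It satisfies $\log(1+s)\le s-\rho(s)$ for $s>-1$, and $\rho(Cs)\le C^2\rho(s)$ for $C\ge1$. For $f=Q*\phi_h$ put

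$$v=f/f_0-1,\qquad\Delta=n\int f_0\,\rho(v).$$

With $b=hL$, define the filter and its remainder by

$$K_\omega(x)=\frac{\sin\omega x}{\pi x}\,e^{-x^2/2b^2},\qquad R_\omega=\phi_h-K_\omega*\phi_h.$$

Then

$$f-f_0=K_\omega*(f-f_0)+R_\omega*(Q-g).\tag{3.5}$$

The Fourier transform of $R_\omega$ is $e^{-h^2\xi^2/2}\Pr(|\xi+Z/b|>\omega)$. For $t\in B$, $w(t)\le\omega\le2w(t)$ and complex $\zeta$ with $|\operatorname{Im}\zeta|\le h^2\omega$, inversion gives

$$|R_\omega(\zeta)|+h|R_\omega'(\zeta)|\le L^Ch^{-1}e^{-h^2\omega^2/2+2\omega|\operatorname{Im}\zeta|}\le h^{-1}\eta^2m(t)^{-1/2}e^{2\omega|\operatorname{Im}\zeta|}.\tag{3.6}$$

For the first inequality use $|\xi y|\le\omega|y|+\xi^2|y|/4\omega$, and note that smoothing by $Z/b$ changes the exponent $h^2\omega^2/2=O(L)$ only by a factor $1+O(L^{-2})$. In the same strip, $K_\omega$ and $R_\omega$ are negligible when $|\operatorname{Re}\zeta|\ge\ell/2$.

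**LEMMA 3.1.** *For $t\in B$ put*

$$V(t)=\int_{|x-t|\le3\ell}\Big\{\frac{w(t)}{(1+w(t)|x-t|)^2}+\frac1\ell\Big\}|v(x)|\,dx+\eta\,m(t)^{-1/2}.$$

*Uniformly over $f\in\mathscr F_h$, we have $n\int_Bf_0\,\rho(V)\le C\Delta+o(\kappa)$ and*

$$|f(\zeta)-f_0(\zeta)|\le Cf_0(t)e^{Cw(t)|\zeta-t|}V(t)\qquad\text{for }|\zeta-t|\le h^2w(t).$$

PROOF. The kernel defining $V$ has bounded integrals in each of its arguments. The first assertion therefore follows from Jensen's inequality and $\eta^2|B|/h=o(\kappa)$.

For the second, average (3.5) over $\omega\in[w,2w]$, where $w=w(t)$. The averaged filter is

$$\frac{\cos w\zeta-\cos2w\zeta}{\pi w\zeta^2}\,e^{-\zeta^2/2b^2},$$

whose modulus is at most $Cwe^{2w|\operatorname{Im}\zeta|}(1+w|\zeta|)^{-2}$. This bounds the first term. For the remainder use (3.6) and

$$(Q+g)[t-\ell,t+\ell]\le 2(F+P)[t-2\ell,t+2\ell]\le Cf_0(t)\int_{|x-t|\le2\ell}(1+|v|).\qquad\square\tag{3.7}$$

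In particular, Cauchy's estimate gives

$$|v'(x)|\le Cw(t)V(t)\qquad\text{for }|x-t|\le1/w(t).\tag{3.8}$$

The linear statistic that approximates $v$ is

$$u(x)=\int_{B\cap[x-\ell,x+\ell]}\frac{K_{w(y)}(x-y)}{f_0(y)}\,(P_n-P)(dy).$$

**LEMMA 3.2.** *$\sup|u|=o_P(1)$ and $n\int_Bf_0u^2=(2+o_P(1))\kappa$.*

PROOF. By (3.2), the summands and the variance of $u(x)$ are $O(L^{-6/5})$. Bernstein's inequality on a grid of polynomial size gives the first assertion.

Next write $u=n^{-1}\sum Y_i$, with $Y_i$ independent and centered in $L^2(B,P)$. Since $\int K_\omega^2\sim\omega/\pi$ when $\omega b\to\infty$, (3.2) gives $E\|Y_1\|^2\sim2\kappa$. Before centering, $\|Y_i\|^2\le Cw(X_i)/f_0(X_i)$, and $Y_1,Y_2$ are orthogonal unless $|X_1-X_2|\le2\ell$. Hence

$$\operatorname{Var}(n\|u\|^2)\le\frac{E\|Y_1\|^4}n+2E\langle Y_1,Y_2\rangle^2\le C\int_B\Big(\frac{w^2}{nf_0}+\ell w^2\Big)\le L^C\kappa=o(\kappa^2).\qquad\square$$

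Each term of $\Lambda(f)$ equals $\log(1+v(\xi_k))$, where $\xi_k$ is either an observation or, by the mean value theorem, a point of $I_k$. Let $\sum'$ run over the terms whose observation or spacing lies in $B$.

**LEMMA 3.3.** *Uniformly over $f\in\mathscr F_h$,*

$$\sum\nolimits'\rho(v(\xi_k))=n\int_Bf_0\,\rho(v)+o_P(\kappa+\Delta),$$

$$\sum\nolimits'v(\xi_k)=n\int_Bf_0v+n\int f_0uv+o_P(\kappa+\Delta).$$

PROOF. Divide $B$ into intervals $I$ with $L^{11/10}\le nPI\le2L^{11/10}$. By (3.3), each contains $(1+o(1))nPI$ of the $\xi_k$. By (3.2) and (3.8), any $x,\xi\in I$ satisfy $|v(\xi)-v(x)|\le\lambda V(x)$ with $\lambda=CL^{-1/10}$. Apply the inequality

$$\rho(s+\lambda s')\le\frac{\rho(s)}{1-\lambda}+\lambda\rho(s')$$

in both directions, average over $x\in I$ with respect to $P$, and sum over $I$. Lemma 3.1 now gives the first assertion.

For the second, the sum differs from $nP_n(1_Bv)$ by at most

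$$2\int_B|v'|+C\le C\int_BwV+C.$$

Use $Vy\le\rho(V)+y^2$, valid for $0\le y\le1/2$, with $y=\sqrt L\,w/(nf_0)$. By (3.2) and Lemma 3.1, the difference is $o(\kappa+\Delta)$.

Now substitute (3.5), with $\omega=w(y)$ at the point $y$, into $n(P_n-P)(1_Bv)$. The filtered part gives $n\int f_0uv$, up to a negligible error. The remainder is

$$\int n(P_n-P)a_\theta\ (Q-g)(d\theta),\qquad a_\theta(y)=1_B(y)\frac{R_{w(y)}(y-\theta)}{f_0(y)}.$$

By (3.4) and (3.6), the integrand is at most $\eta/(hf_0(\theta))$ in modulus within distance $\ell$ of $B$, and it is negligible elsewhere. Using (3.7), $|v|\le C(1+\rho(v))$, and $1/h\le nf_0$ near $B$, we bound the remainder by $C\eta(\sqrt L/h+\Delta)$. $\square$

We can now describe all near maximizers. Put $\tilde u=u/(1-|u|)$ and

$$D(f)=n\int_Bf_0\,\rho(v-\tilde u)+nF(B^c).$$

**THEOREM 3.4.** *Uniformly over $f\in\mathscr F_h$,*

$$\Lambda(f)\le(1+o_P(1))\kappa-cD(f),\qquad\Delta\le C(D(f)+\kappa).$$

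*Moreover, $\Lambda_n(h)\ge(1-o_P(1))\kappa$.*

PROOF. The bound on $\Delta$ follows from $\rho(v)\le2\rho(v-\tilde u)+2\rho(\tilde u)$, Lemma 3.2 and (3.1).

We next show that the terms omitted from $\sum'$ contribute at most $nF(B^c)/2+o_P(\kappa)$. At most $L^C$ of them come within distance $h$ of $B$, and each of those is at most $CL$. Each other term is at most $\log(F(J_k)/q_k)$, where the $J_k$ are nonoverlapping subintervals of $B^c$, chosen as follows.

For spacings, take $J_k=I_k$ and $q_k=PI_k$. For the likelihood, take $J_k=[X_k-\delta_k,X_k+\delta_k]$ and $q_k=\delta_kf_0(X_k)$. Here $\delta_k$ is the smaller of $h$ and half the distance to the nearest other observation. This choice is justified by

$$f(x)\le\delta^{-1}F[x-\delta,x+\delta],\qquad0<\delta\le h,\tag{3.9}$$

which follows from $\phi_h(x+y)+\phi_h(x-y)\ge2e^{-y^2/2h^2}\phi_h(x)$.

In both cases

$$\log\frac{F(J_k)}{q_k}\le\frac n2F(J_k)+\log_+\frac2{nq_k}.$$

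Given one observation, another falls in a specified adjacent interval of probability $y/n$ with probability at most $y$. Also $n\int f_0\log_+(2/m)=O(1/h)$. Thus the last terms sum to $O_P(nP(B^c)+1/h)=o_P(\kappa)$, as required.

Since $n\int_Bf_0v=nP(B^c)-nF(B^c)$, Lemmas 3.2 and 3.3 now give

$$\Lambda(f)\le n\int_Bf_0\{uv-\rho(v)\}-\frac n3F(B^c)+o_P(\kappa+\Delta).$$

We have $\rho'(\tilde u)=u$, and $\rho''(\tilde u+s)\ge\rho''(s)/4$ when $|\tilde u|\le1$. Therefore

$$uv-\rho(v)\le(1+o_P(1))\frac{u^2}2-\frac14\rho(v-\tilde u).$$

Lemma 3.2 and the bound on $\Delta$ complete the upper bound.

For the lower bound we construct a mixture. With $\lambda=(1-L^{-2})^{-1}$, the function

$$S_\omega(x)=\frac{\sqrt\lambda}{2\pi}e^{-\lambda x^2/2b^2}\int_{-\omega}^\omega e^{\lambda h^2\xi^2/2+i\lambda\xi x}\,d\xi$$

satisfies $S_\omega*\phi_h=K_\omega$. Put

$$q(\theta)=\int_BS_{w_-(y)}(\theta-y)\,(P_n-P)(dy),\qquad\bar q=\int q.$$

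Where $w_->0$ we have $h^2w_-^2\le\log m-L^{2/5}+o(1)$. By (3.4), the part of the integral with $|y-\theta|\le\ell$ is thus at most $L^Ce^{-L^{2/5}/2}g(\theta)$ in modulus. The rest is negligible relative to $g(\theta)$. Hence $|q|\le\eta g$ everywhere. Also $E\bar q^2\le1/n$, because $0\le\int K_\omega\le1$.

It follows that $(1-\bar q)g+q$ is a probability density. The corresponding mixture $f$ has $\sup|v|=o_P(1)$, and

$$v(x)+\bar q=\frac1{f_0(x)}\int_BK_{w_-(y)}(x-y)\,(P_n-P)(dy).$$

Since $\|K_{w_+}-K_{w_-}\|_2^2\le(w_+-w_-)/\pi$, taking expectations and using (3.2) gives $n\int_Bf_0(v-u)^2=o_P(\kappa)$. For this $f$ we have $\Delta=O_P(\kappa)$ and $\log(1+v)=v-(1+o_P(1))\rho(v)$, and the terms outside $B$ contribute $o_P(\kappa)$. By Lemma 3.3,

$$\Lambda(f)=n\int_Bf_0(uv-v^2/2)+o_P(\kappa)=(1+o_P(1))\kappa.\qquad\square$$

## 4. Mode-counting proofs

### 4.1. General bandwidths

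Fix $0<\delta<1$. Let $T$ be uniform on $[-1+\delta,1-\delta]$ and independent of the data, so that $t=T\sqrt{2L}$ is uniform on an interval $J\subset B$. On $J$,

$$w(t)\sim\bar w\sqrt{1-T^2},\qquad\bar w=\sqrt L/h.$$

Put $\varsigma(t)^2=w(t)/(\pi nf_0(t))$. Let $\Xi$ be the centered stationary Gaussian process with covariance $(\sin s)/s$, independent of $T$. Its paths extend to entire functions.

**LEMMA 4.1.** *The conditional law, given the data, of*

$$\Big(T,\ \big\{u(t+s/w(t))/\varsigma(t)\big\}_{s\in\mathbb Q}\Big)$$

*converges weakly in probability to the law of $(T,\{\Xi(s)\}_{s\in\mathbb Q})$.*

PROOF. Fix two distinct values of $T$. The normalized summands are $O(\varsigma)=o(1)$. At each location the covariance tends to $\sin(s-s')/(s-s')$, by Plancherel's identity. The covariance between the two locations comes only from centering, and tends to 0.

By the Lindeberg theorem, the finite-dimensional laws at the two locations converge jointly to those of independent copies of $\Xi$. For a bounded continuous test function, dominated convergence then shows that the conditional expectation has the stated limiting mean and vanishing variance. $\square$

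PROOF OF THEOREM 2.1. Write $\tau\in[h_n,Ah_n]$ for the bandwidth in the theorem, and let $f=\hat f_\tau$. Cover this range by a geometric grid. Let its ratio tend to 1 so slowly that Section 3 and Lemma 4.1 apply simultaneously at all grid points.

Let $h\le\tau\le h'$ be adjacent grid points. Then $f\in\mathscr F_h$ and $\Lambda_n(h')\le\Lambda(f)\le\Lambda_n(h)$. Theorem 3.4 gives (i), together with

$$D(f)=o_P(\kappa),\qquad\Delta\le C\kappa,\tag{4.1}$$

uniformly in $\tau$. Here $D$, $u$ and $w$ refer to $h$.

Since $(\sqrt{1+v}-\sqrt{1+\tilde u})^2\le C\rho(v-\tilde u)$, part (ii) follows from (4.1), (3.1) and Lemma 3.2.

For (iii) we use two bounds from the Appendix. Both are uniform in $\tau$ and refer to the set $B$ defined at $h_n$. By Lemma A.2, there are $o_P(\kappa)$ modes outside $B$. By Lemma A.1 and the Cauchy–Schwarz inequality, if $E\subset B$ is a union of intervals of length at least $c\,h\sqrt L$, then

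$$\#\{\text{modes in }E\}\le(|E|/\sqrt L)^{1/2}\,O_P(\kappa),\tag{4.2}$$

uniformly in $E$ for each fixed $c$. In particular, $B\setminus J$ contains $\sqrt\delta\,O_P(\kappa)$ modes, with a bound independent of $\delta$. Since $\delta$ is arbitrary, it suffices to treat $\psi$ supported inside $(-1+\delta,1-\delta)$.

We may now fix a sequence of samples along which the $o_P(1)$ terms tend to 0 and the $O_P(1)$ terms stay bounded. Only $T$ remains random.

*Step 1: the local limit.* Consider the entire functions

$$v_t(s)=\frac{(f-f_0)(t+s/w(t))}{f_0(t)\varsigma(t)}.$$

Because $w/\varsigma^2=\pi nf_0$, Lemma 3.1 and (4.1) give, for fixed $R$,

$$\int_Jw\min\Big\{1,\frac{V^2}{R^2\varsigma^2}\Big\}\le\frac{Cn}{R^2}\int_Bf_0\,\rho(V)\le\frac{C\kappa}{R^2}.$$

Thus $V(t)/\varsigma(t)$ is tight. Lemma 3.1 then makes $v_t$ tight for locally uniform convergence on $\mathbb C$.

The same calculation with $v-\tilde u$ in place of $V$ shows that $(v-\tilde u)/\varsigma\to0$ in measure on $J$. Also $\tilde u=(1+o(1))u$. Lemma 4.1 therefore identifies the limit: $(T,v_t)$ converges in law to $(T,\Xi)$.

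Now put

$$Y_t(s)=\frac{f'(t+s/w(t))}{f_0(t)\max\{\varsigma(t)w(t),\sqrt L\}}.$$

The numerator equals $f_0(t)\{\varsigma w\,v_t'(s)-t+O(1)\}$, and

$$\log(\varsigma w)^2=L\Big(T^2-\frac{1-3\beta}{1-\beta}+o(1)\Big).$$

Hence $Y_t$ converges in law to $\Xi'$ on $\{|T|>c_\beta\}$, and to the nonzero constant $-\sqrt2\,T$ on $\{0<|T|<c_\beta\}$.

Let $\mathcal N_t$ be the number of modes of $f$ in $[t,t+1/w(t))$. Almost surely the real zeros of $\Xi'$ are simple and avoid 0 and 1. So $(T,\mathcal N_t)$ converges in law to $(T,\mathcal N1\{|T|>c_\beta\})$, where $\mathcal N$ counts the maxima of $\Xi$ in $[0,1)$. The second and fourth spectral moments of $\Xi$ are $1/3$ and $1/5$. By Rice's formula [Cramér and Leadbetter (1967)],

$$E\mathcal N=\frac1{2\pi}\sqrt{\frac35}.$$

*Step 2: uniform integrability.* For $R\ge2$, call $t\in J$ *regular* if $|Y_t(0)|\ge1/R$ and $V(t)\le R\varsigma(t)$. By Step 1, the irregular points occupy a fraction at most $\varepsilon_R+o(1)$ of $J$, where $\varepsilon_R\to0$ as $R\to\infty$.

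At a regular point, Lemma 3.1 and Cauchy's estimate give $|Y_t(s)|\le CRe^{C|s|}$ for $|s|\le h^2w(t)^2/2$. Let $r_0=\min_Jh^2w/4$, which is of order $h\sqrt L$. Jensen's formula shows that

$$\#\{\text{zeros of }f'\text{ in }[t-r,t+r]\}\le C(\bar wr+\log R),\qquad r\le r_0.\tag{4.3}$$

Call a maximal interval of irregular points a *gap*, and call it *long* if its length exceeds $\bar w^{-1}\log R$. By (4.3), if $C_1$ is large and $T$ is in the support of $\psi$, every window with $\mathcal N_t>C_1\log R$ lies in a long gap.

A long gap of length $r\le r_0/2$ contains at most $C\bar wr$ modes, again by (4.3). Such gaps therefore contain at most $C(\varepsilon_R+o(1))\kappa$ modes in total. By (4.2), the gaps longer than $r_0/2$ contain at most $C(\varepsilon_R+o(1))^{1/2}\kappa$. Consequently

$$\lim_{R\to\infty}\limsup_n\frac1\kappa\int_J|\psi(t/\sqrt{2L})|\,w\,\mathcal N_t\,1\{\mathcal N_t>C_1\log R\}\,dt=0.$$

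*Step 3: summation.* A given mode is counted by $\mathcal N_t$ on a set of $t$ of length $(1+o(1))/w$. Thus the sum in (iii) equals

$$\int_J\psi(t/\sqrt{2L})\,w(t)\,\mathcal N_t\,dt+o(\kappa).$$

By Steps 1 and 2 this is

$$\frac{\sqrt2L}{h}\cdot\frac1{2\pi}\sqrt{\frac35}\int_{c_\beta<|y|<1}\psi(y)\sqrt{1-y^2}\,dy+o(\kappa).$$

Since $\sqrt2L/h=4\kappa$, part (iii) follows. $\square$

### 4.2. Using the profile function to locate $h$

PROOF OF THEOREM 2.2. Equation (1.2) says that

$$\Lambda_n(h)=W_n\sqrt n.$$

The function $\Lambda_n$ is continuous and nonincreasing, and it tends to $-\infty$ as $h\to\infty$. Theorem 2.1 gives $\Lambda_n(n^{-2/3})/\sqrt n\to\infty$ in probability. Hence a solution exists with probability tending to 1.

If $W_n<0$, then $\hat h>h_0$, because $f_0\in\mathscr F_h$ and so $\Lambda_n(h)\ge0$ for $h\le h_0$. The range of the data is $O_P(\sqrt{\log n})$, so (PW) gives $M_n(\hat h)=O_P(\log n)$.

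Suppose instead that $\varepsilon<W_n<1/\varepsilon$. We have

$$\kappa(a\log n/\sqrt n)\sim\frac{h_0\sqrt n}{4\sqrt2\,a}.$$

By monotonicity and Theorem 2.1(i), $\hat h\sqrt n/\log n$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to 1. Theorem 2.1 therefore applies at $\hat h$, with $\beta=1/2$. It gives $\kappa(\hat h)=(1+o_P(1))W_n\sqrt n$, and all the assertions on this event follow.

Finally let $\varepsilon\to0$, using the continuity of the limit law of $Z_n$. $\square$

REMARK. Roeder's (1992) consistency theorem requires a bandwidth much larger than $n^{-1/4}$, and she suggests bounding $h$ below by a fraction of $h_0$. Theorem 2.2 shows what happens without such a bound. The rule $\mathrm{LPS}=0$ violates her condition with limiting probability $1/2$, and on that event its squared Hellinger loss has exact order $n^{-1/2}$. With the bound, (PW) leaves only $O_P(\log n)$ modes. Our results are first-order limits, and we make no numerical claim about samples as small as the galaxy data.

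## APPENDIX

Here $h=h_n$, $h\le\tau\le Ah$, and $f=Q*\phi_\tau$ is a maximizer over $\mathscr F_\tau$. Define

$$\mu(dx)=\frac1{n-1}\sum_k\frac{1_{I_k}(x)\,dx}{F(I_k)}\qquad\text{or}\qquad\mu=\frac1n\sum_i\frac{\delta_{X_i}}{f(X_i)},$$

according to the criterion. Let $\nu$ be Lebesgue measure minus $\mu$. Differentiating the criterion toward a point mass, as in Lindsay (1983), gives

$$G(\theta):=\int\phi_\tau(x-\theta)\,\nu(dx)\ge0,\qquad G=0\text{ on the support of }Q.\tag{A.1}$$

Since $G$ is entire and nonconstant, $Q$ has finitely many atoms. Also $\mu*\phi_s\le1$ for $s\ge\tau$, and $|\nu|(I)\le C(|I|+h)$ for every interval $I$.

The first lemma uses Jensen's formula, as in Polyanskiy and Wu (2020). Following Han, Shen and Wu (2026), we obtain the necessary lower bound from anticoncentration.

**LEMMA A.1.** *Let $\mathcal N^*(t)$ be the supremum, over $\tau$ and maximizers, of the number of zeros of $f'$ within distance $h\sqrt L$ of $t$. Then $\int_B\mathcal N^*(t)^2\,dt=O_P(L^{5/2})$.*

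PROOF. Let $s=2Ah$ and $r=C_2h\sqrt L$, with $C_2$ large. Put

$$\chi_t(x)=s\{\phi_s(x-t)-\phi_s(x-t-s)\}.$$

Call $t$ *active* if

$$\Big|\sum_{|X_i-t|\le r}\chi_t(X_i)\Big|>5.$$

This definition does not involve $\tau$. We claim that if $t$ is active, then $|f'(\zeta)|>n^{-10}$ somewhere in the disc $|\zeta-t|\le r$.

Suppose not. Then $f=f(t)+O(n^{-9})$ on the disc. Put $\lambda^2=s^2-\tau^2$ and $\tau'=\tau\lambda/s$. For real $y$,

$$Q*\phi_\lambda(y)=Ef\big(y+\sqrt{\lambda^2-\tau^2}\,Z\big),\qquad Q*\phi_{\tau'}(y)=Ef\big(y+i\tau^2Z/s\big).$$

Since $|f(\zeta)|\le\tau^{-1}e^{(\operatorname{Im}\zeta)^2/2\tau^2}$ and $\tau/s\le1/2$, both expressions equal $f(t)+O(n^{-9})$ for $|y-t|\le r/2$.

Multiply the equation $G(\theta)=0$ by $\phi_\lambda(y-\theta)$ and integrate with respect to $Q$. This gives

$$Q*\phi_\lambda(y)=\int\phi_s(x-y)\,(Q*\phi_{\tau'})\Big(\frac{\lambda^2x+\tau^2y}{s^2}\Big)\,\mu(dx).$$

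It follows that $\int\phi_s(x-y)f(x)\,\mu(dx)=f(t)+O(n^{-9})$ for $|y-t|\le r/4$. Hence $\int\chi_tf\,d\mu=O(n^{-9})$.

The measure $f\,d\mu$ gives equal mass to each spacing, or to each observation. Therefore $|\sum_i\chi_t(X_i)|\le2\,\mathrm{TV}(\chi_t)+o(1)\le4+o(1)$. Observations farther than $r$ from $t$ contribute $o(1)$, so $t$ is not active. This proves the claim.

Starting from $t\in B\cap3r\mathbb Z$, move toward the origin in steps of $3r$, continuing in that direction. Let $j(t)$ be the number of steps to the first active point. The successive windows are disjoint. Condition on the observations in the earlier windows, of which there are at most $L^2$. Apart from a negligible event, at least $n/2$ observations remain, and the next sum has variance of order $m(t)\ge L^{7/5}$. By the Berry–Esseen theorem, the next point is active with conditional probability at least $1/2$.

Thus $\Pr(j(t)>j)\le2^{-j}$, up to a negligible error, for $j\le L^2$. In particular, with probability tending to 1, $j(t)\le L^2$ at all these grid points.

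Finally, $|f'(\zeta)|\le Cn^2e^{(\operatorname{Im}\zeta)^2/h^2}$. Apply Jensen's formula at the point supplied by the claim, on a disc of radius $C(1+j(t))r$. It gives $\mathcal N^*\le CL(1+j(t))^2$ within distance $3r$ of $t$. Since $\min\{j(t),L^2\}$ has bounded fourth moment and $|B|=O(\sqrt L)$, the lemma follows. $\square$

The second lemma is a localized form of the Descartes–Laguerre rule of signs.

**LEMMA A.2.** *Uniformly over $\tau$ and maximizers, $f'$ has $O_P(L^{9/10}/h)$ real zeros outside $B$.*

PROOF. We treat the right tail; the left is the same. Put $d=L^{-1/2}$ and $t_0=\max B-5d$. Then $m\asymp L^{7/5}$ on $[t_0,t_0+5d]$. The number $k$ of observations beyond $t_0$ is $O_P(L^{9/10}/h)$, so we may assume $k\le L/h$.

First we find a set $E\subset[t_0+d,t_0+2d]$, at distance at least $n^{-4}$ from the data, with $|\nu|(E)\ge n^{-4}$. For the likelihood this is immediate, because $\nu$ is Lebesgue measure away from the data.

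For spacings, suppose that every $I_j$ in this interval had $|(n-1)F(I_j)-1|<1/2$. By (3.3) and (3.9), we would have $f\le Cf_0$ on the middle third of the interval. Every spacing there would then have $nPI_j\ge c$. This event has probability tending to 0, since the number of such spacings tends to infinity. Hence $\nu$ has density of modulus at least $1/3$ on some $I_j$ in the interval. All spacings exceed $n^{-3}$, so the middle third of that $I_j$ serves as $E$.

Next choose a polynomial $p$ of degree at most $2k$, with leading coefficient $\pm1$ and roots among the observations beyond $t_0$, such that $p\,\nu\ge0$ on $(t_0,\infty)$. For the likelihood, take a double root at each such observation. For spacings, take simple roots at the sign changes of $\nu$. Then

$$p\Big(\tau^2\frac d{d\theta}\Big)\big\{e^{\theta^2/2\tau^2}G(\theta)\big\}=e^{\theta^2/2\tau^2}\int p(x)\phi_\tau(x-\theta)\,\nu(dx).$$

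Let $\theta\ge t_0+3d$. The set $E$ contributes at least $e^{-CL^2/h}\phi_\tau(\theta-t_0-d)$ to the integral. For $x\le t_0$ we have

$$|p(x)|\le(C\sqrt L+t_0-x)^{2k},\qquad\phi_\tau(x-\theta)\le\phi_\tau(\theta-t_0)e^{-(t_0-x)^2/2\tau^2}.$$

So that half-line contributes at most $e^{CL^2/h}\phi_\tau(\theta-t_0)$ in modulus. The ratio of the two normal densities is at least $e^{d^2/2\tau^2}$, and $d^2/\tau^2\gg L^2/h$. The integral is therefore positive.

By Rolle's theorem, each linear factor of $p$ removes at most one zero from a half-line. Thus $G$ has at most $2k$ zeros in $[t_0+3d,\infty)$. By (A.1), $Q$ has at most $2k$ atoms there.

Let $\theta_i$ denote the atoms of $Q$. Average over the points of $[t_0+3d,t_0+4d]$ that are at least $n^{-2}$ from those $2k$ or fewer atoms. This produces a point $t_1$ with

$$\sum_{\theta_i>t_1}\frac1{\theta_i-t_1}\le\frac{CkL}d.$$

Put $p_1(\theta)=\prod_{\theta_i>t_1}(\theta-\theta_i)^2$. For some constants $c_j>0$,

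$$e^{x^2/2\tau^2}f'(x)=\sum_jc_j(\theta_j-x)e^{\theta_jx/\tau^2}.$$

Applying $p_1(\tau^2d/dx)$ gives

$$\sum_{\theta_j\le t_1}c_j\,p_1(\theta_j)\Big\{\theta_j-x+2\tau^2\sum_{\theta_i>t_1}\frac1{\theta_i-\theta_j}\Big\}e^{\theta_jx/\tau^2}.$$

The outer sum is nonempty by Theorem 2.1(ii), whose proof did not use this lemma. For $x\ge\max B$, each expression in braces is at most $-d+ChL^2/d<0$. Rolle's theorem now leaves at most $4k$ zeros of $f'$ to the right of $B$. $\square$
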